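# Excess Zeros Can Speed Up Normal Deconvolution: Minimax Exponents for Episodically Consumed Foods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Camirand Lemyre, Carroll and Delaigle (2022) estimate the distribution of usual food intake from recalls that contain both measurement errors and excess zeros. We determine how fast any estimator can converge in their model when the errors are normal with known variance. There are $n$ individuals, each with a fixed number $J\ge2$ of recalls. The consumption probability increases with a latent variable, which has a bounded first moment and a density with $m\ge1$ bounded derivatives. For the logit and probit links, the minimax error on compact sets of positive intakes is $(\log n)^{-(m+1)/2}$, up to powers of $\log\log n$, as in classical deconvolution. For the complementary log-log link it is $(\log n)^{-(m+1)\kappa_J}$, up to such powers, where
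$$\kappa_J=1-\frac1{2\pi}\arccos\frac{J-2}{J-1}.$$
Thus $\kappa_2=3/4$, $\kappa_3=5/6$ and $\kappa_J\to1$. Two recalls with zeros then give a faster rate than any fixed number of recalls without zeros. The link parameters need not be known. Under uniform loss, no link gives an exponent above one.

**Some Key Words:** Complementary log-log link; Deconvolution; Excess zeros; Hermite–Padé approximation; Minimax lower bound; Replicates.

**Short title:** Excess Zeros and Normal Deconvolution

## 1 Introduction

Dietary surveys record what each participant ate on a few separate days, in order to learn how long-term average intake is distributed in the population. A single day measures this average poorly, and for foods such as fish or alcohol many of the records are zero. Tooze et al. (2006) and Kipnis et al. (2009) handle such data with parametric two-part models. Camirand Lemyre, Carroll and Delaigle (2022), hereafter CCD, leave the latent distribution unspecified and keep a parametric link for the probability of consumption.

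The theory of CCD covers ordinary smooth errors. For normal errors, which appear in three of their four simulation models, they remark in their Section 4.1 that convergence is logarithmic, as it is in classical deconvolution. There, a distribution function whose density has $m$ derivatives is estimable at the rate $(\log n)^{-(m+1)/2}$ and no faster. See Fan (1991), and Carroll and Hall (1988) for densities. A fixed number of replicates cannot change the exponent, because their mean is sufficient and again has a normal error. Since a zero takes the place of a measurement, one might expect that zeros cannot improve it either.

We show that they can, and we find by how much. Under the complementary log-log link, the factor $1/2$ in the exponent becomes
$$\kappa_J=1-\frac1{2\pi}\arccos\frac{J-2}{J-1}.\tag{1.1}$$
We construct an estimator with this exponent and prove a matching lower bound. Under the logit and probit links the exponent stays at $1/2$ for every $J$. Estimators that average over single days, as the kernel estimator of CCD does when the link parameters are known, cannot obtain the gain.

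Rates faster than the classical one are known when the latent distribution has compact support. See Meister (2007), and Capitao-Miniconi, Gassiat and Lehéricy (2024), who obtain powers of $\log\log n/\log n$ from replicates with unknown noise. Delaigle and Meister (2011) use a finite left endpoint to overcome zeros of the error characteristic function. We impose no support restriction, and the gain comes from the pattern of zeros. We know of no published result in which this pattern changes a minimax exponent.

Our general strategy is the modulus of continuity method of Donoho and Liu (1991). Its combination with convex duality and complex analysis follows Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). We also use Hermite's approximants to the exponential function and their determinant identity; see Mahler (1968). The new step is a pair of maximum principles built from these approximants, which produce (1.1) from above and from below.

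Section 2 gives the model, Section 3 the estimator and Section 4 the results. All proofs are in the Supplementary Material that follows.

## 2 Model and data

We observe $W_{ij}$ for $i=1,\dots,n$ and $j=1,\dots,J$. Individuals are independent, and each has a latent variable $X_i$ with density $f$ and distribution function $F$. Given $X_i=x$, the recalls are independent, and
$$\mathbb P(W_{ij}>0\mid X_i=x)=H(\beta_0+\beta_1x)=H_\beta(x).$$
A positive recall satisfies $\mathfrak h(W_{ij})=x+U_{ij}$, where the $U_{ij}$ are independent errors with density $f_U$. The link $H$ and the transformation $\mathfrak h$ are known. The target is the distribution function $F_T$ of the usual intake
$$T_i=\mathbb E(W_{ij}\mid X_i)=H_\beta(X_i)\,(\mathfrak h^{-1}*f_U)(X_i).\tag{2.1}$$

Our main case is the complementary log-log link,
$$H(x)=1-\exp(-e^x).\tag{2.2}$$
It arises when the number of eating occasions in a day is Poisson with mean $\exp(\beta_0+\beta_1x)$. The logit and probit links take $H$ to be the logistic and the standard normal distribution function.

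## 3 Methodology

### 3.1 Basic calculations

Under Assumption A below, the right side of (2.1) increases continuously from $0$ to $\infty$. Hence $F_T(t)=F\{x_\beta(t)\}$, where $x_\beta(t)$ is the latent value with usual intake $t$. For each of the three links, $x_\beta(t)$ is Lipschitz in $\beta$, uniformly on compact sets. This is because $\log H_\beta(x)$ is smooth with a positive $x$-derivative, and the other factor in (2.1) is increasing.

Put $D=J-1$. For $k=0,\dots,D$, define
$$w_{k,\beta}=H_\beta(1-H_\beta)^k,\qquad Z_{ik}=\mathbb I(W_{i1}>0,\ W_{ij}=0\text{ for }2\le j\le k+1).$$
Write $g^{\rm Ft}(u)=\int e^{iux}g(x)\,dx$. When the errors are $N(0,\sigma^2)$, an unbiased estimator of $(w_{k,\beta}f)^{\rm Ft}(u)$ is
$$\widehat\phi_k(u)=\frac{e^{\sigma^2u^2/2}}n\sum_{l:\,Z_{lk}=1}\exp\{iu\,\mathfrak h(W_{l1})\}.$$
Once $\beta$ has been estimated, CCD use only the function $w_{0,\beta}f$. We use all $J$ functions together.

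### 3.2 The estimator

Let $u_n=(\log n)^{1/2}/(2\sigma)$ and
$$Q_n(\beta,f)=\sum_{k=0}^{D}\int_{-u_n}^{u_n}\big|\widehat\phi_k(u)-(w_{k,\beta}f)^{\rm Ft}(u)\big|\,du.$$
Choose $(\widehat\beta,\widehat f)$ within $1/n$ of the infimum of $Q_n$ over the set $\Theta\times\mathcal F$ defined below. For measurability, take the first such pair in a fixed countable dense subset, using the $L_1$ metric on $\mathcal F$. Our estimator is
$$\widehat F_T(t)=\int_{-\infty}^{x_{\widehat\beta}(t)}\widehat f(x)\,dx.\tag{3.1}$$

## 4 Theory

### 4.1 Cases considered in the theory

The number of recalls is fixed and $n\to\infty$.

**Assumption A**

(A1) The errors are $N(0,\sigma^2)$, with $\sigma>0$ known.

(A2) $\mathfrak h$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and $\mathfrak h^{-1}*f_U$ is finite everywhere.

(A3) $\beta$ belongs to a known compact set $\Theta\subset\mathbb R\times(0,\infty)$.

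(A4) $f$ belongs to the class $\mathcal F$ of densities with $m\ge1$ weak derivatives that satisfy $\max_{0\le j\le m}\|f^{(j)}\|_\infty\le L$ and $\int|x|f(x)\,dx\le L$. The constants $m$ and $L$ are known, and some normal density $f_0$ satisfies both inequalities strictly.

The logarithm satisfies (A2). A positive slope is also assumed in Theorem 4.2 of CCD. Our lower bounds use only densities between $f_0/2$ and $3f_0/2$, so they do not depend on heavy tails.

### 4.2 Theory for the complementary log-log link

**Theorem 4.1.** *Assume (A1) to (A4), let $H$ be given by (2.2), and let $J\ge2$.*

*(a) For every compact $\mathcal C\subset(0,\infty)$ there is a constant $C$ such that, for all large $n$, the estimator (3.1) satisfies*
$$\sup_{\beta\in\Theta,\,f\in\mathcal F}\Big\{\mathbb E\sup_{t\in\mathcal C}|\widehat F_T(t)-F_T(t)|^2\Big\}^{1/2}\le(\log n)^{-(m+1)\kappa_J}(\log\log n)^{C}.$$

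*(b) For every $\beta\in\Theta$ and $t>0$ there is a constant $C$ such that, for all large $n$,*
$$\inf_{\check F}\ \sup_{f\in\mathcal F}\ \mathbb E|\check F-F_T(t)|\ge(\log n)^{-(m+1)\kappa_J}(\log\log n)^{-C}.$$
*The infimum is over all estimators, including those that use $\beta$.*

Some values of the exponent are as follows.

| $J$ | 2 | 3 | 4 | 7 | $J\to\infty$ |
|---|---|---|---|---|---|
| $\kappa_J$ | $3/4$ | $5/6$ | $0.866$ | $0.907$ | $1-\kappa_J\sim\{\pi\sqrt{2J}\}^{-1}$ |

Informally, two effects are at work. First, a zero multiplies the latent density by $1-H_\beta$, which vanishes doubly exponentially on the right. This acts like a known endpoint of the support and explains the value $3/4$. Second, the powers of $1-H_\beta$ can be combined so that they cancel to high order on the left. Each further recall supplies another power and strengthens the cancellation.

### 4.3 Theory for other links and for single recalls

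**Theorem 4.2.** *Assume (A1) to (A4).*

*(a) For the logit and probit links and every $J\ge2$, both parts of Theorem 4.1 hold with $1/2$ in place of $\kappa_J$.*

*(b) The lower bound of Theorem 4.1(b), with $1/2$ in place of $\kappa_J$, also holds for the link (2.2) when $J=1$, and for every $J\ge1$ when there are no zeros, that is, when $H\equiv1$.*

**Remark 4.3.** With known $\beta$ and a nonrandom bandwidth, the estimator (3.16) of CCD has the form $(nJ)^{-1}\sum_{i,j}g_n(W_{ij})$. Recalls on the same individual satisfy
$$\operatorname{cov}\{g_n(W_{i1}),g_n(W_{i2})\}=\operatorname{var}[\mathbb E\{g_n(W_{i1})\mid X_i\}]\ge0.$$
The mean squared error is therefore at least $1/J$ times that of the same estimator computed from the first day alone. By Theorem 4.2(b), under (2.2) no such estimator has an exponent above $1/2$ for its worst-case root mean squared error. No choice of kernel or bandwidth achieves Theorem 4.1(a).

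The limit $\kappa_J\to1$ cannot be exceeded by choosing another link.

**Proposition 4.4.** *Assume (A1) to (A4). Let $H$ be any continuous, strictly increasing distribution function, and fix $J\ge1$, $\beta\in\Theta$ and $0<t_1<t_2$. For some $c>0$ and all large $n$,*
$$\inf_{\check F}\ \sup_{f\in\mathcal F}\ \mathbb E\sup_{t_1\le t\le t_2}|\check F(t)-F_T(t)|\ge c\Big(\frac{\log\log n}{\log n}\Big)^{m+1}.$$

These results concern the information in the model, and they take the link and the error law to be exact. We do not determine the powers of $\log\log n$, and we make no claim about the performance of (3.1) at survey sample sizes.

## Supplementary Material

### A. Analytic lemmas

#### A.1 Notation and standard facts

Throughout, $N$ is a large number, $R$ is a fixed positive multiple of $N^{1/2}$, and
$$\ell=\log N,\qquad \rho_0=\ell^4.$$
Positive constants $c$ and $C$ may change from line to line but do not depend on $N$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$. For vectors and matrices, $|\cdot|$ is the largest modulus of an entry. "The annulus" means $\{\rho_0\le|z|\le R\}$.

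We use the two-constants theorem (Ransford, 1995, Section 4.3). Suppose a subharmonic function is at most $M_1$ in a domain, and at most $M_2$ on a part of the boundary whose harmonic measure at $z$ is $\omega$. Then its value at $z$ is at most $\omega M_2+(1-\omega)M_1$. Two standard estimates follow from conformal mapping.

- **(H1)** In the half-disc $\{|z|<r,\ \Im z>0\}$, at points with $|z|\le r/2$, the harmonic measure of the semicircle is of exact order $\Im z/r$. The same holds for either half of the semicircle.
- **(H2)** In the disc $|z|<r$ slit along $[0,r)$, the harmonic measure of the circle is at most $C(|z|/r)^{1/2}$.

In the rest of Section A, $D\ge1$ and
$$\lambda=e^z,\qquad E(z)=e^{-\lambda},\qquad \mathbf e=(e^{-\lambda},\dots,e^{-D\lambda})^T.$$
On $\Re z\le0$ we have $e^{-1}\le|E|\le e$.

#### A.2 Hermite's matrix

The following lemma is classical. We prove it to record the bounds we need.

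**Lemma A.1.** *For each integer $d\ge1$ there is a $D\times D$ polynomial matrix $P(\lambda)$, invertible for $\lambda\ne0$, with the following properties, where $\Gamma_d=(Cd)^{Cd}$. For $|\lambda|\ge1$,*
$$|P|\le\Gamma_d|\lambda|^d,\qquad |P^{-1}|\le\Gamma_d|\lambda|^{-d}.$$
*For $0<|\lambda|\le1$ and every row vector $A$,*
$$|P|\le\Gamma_d,\qquad |P\mathbf e|\le\Gamma_d|\lambda|^{Dd},\qquad |AP^{-1}|\le\Gamma_d\big(|A|+|A\mathbf e|\,|\lambda|^{-Dd}\big).$$

*Proof.* For $1\le j,k\le D$, put
$$P_{jk}(\lambda)=\frac1{2\pi i}\oint_{|s-k|=1/2}\frac{e^{-(s-k)\lambda}}{(s-j)\prod_{l=1}^D(s-l)^d}\,ds.$$
This is a polynomial of degree $d$ if $j=k$ and of degree $d-1$ otherwise. Its coefficients are bounded by $C^d$, which gives the bounds on $|P|$.

The $j$th entry of $P\mathbf e$ is the integral over a large circle of $e^{-s\lambda}/(2\pi i)$ divided by the same denominator. That denominator has degree $Dd+1$, so $P\mathbf e$ vanishes to order $Dd$ at $\lambda=0$. Schwarz's lemma gives the bound on $|P\mathbf e|$.

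Replacing the first column of $P$ by $P\mathbf e$ multiplies the determinant by $e^{-\lambda}$. Hence $\det P$ also vanishes to order $Dd$. Its degree is $Dd$, and its leading term comes from the diagonal, so
$$\det P=\lambda^{Dd}\prod_{j=1}^D\Big\{\frac{(-1)^d}{d!}\prod_{l\ne j}(j-l)^{-d}\Big\}.$$
The adjugate formula now bounds $|P^{-1}|$. Finally, $(AP^{-1})_j\det P$ is the determinant of $P$ with row $j$ replaced by $A$. Apply the same column operation and expand along the first column to obtain the last bound. ∎

#### A.3 Crossing the imaginary axis

Define $a_*\in(0,1/2]$ by $\cos(\pi a_*)=1-1/D$, so that $\kappa_J=1-a_*/2$. Let $a$ be one of the two numbers $a_*\pm1/\ell$. Then $NR^{-a}$ is of exact order $N^{\kappa_J}$. Put
$$p=\cot(\pi a_*/2)=(2D-1)^{1/2},\qquad q=\tan(\pi a/2).$$
The exponent (1.1) comes from the identity
$$\frac{p+q}D-2q=\frac{2D-1}D\Big\{\tan\frac{\pi a_*}2-\tan\frac{\pi a}2\Big\}.\tag{A.1}$$
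This quantity has the sign of $a_*-a$ and modulus at least $c/\ell$.

Let $b(\rho)=K\rho^a+K'\rho^{-a}$ with $K,K'\ge0$. For $z\neq0$, let $\alpha\in[0,\pi/2]$ be the angle between $z$ and the imaginary axis, and set
$$B^+(z)=b(|z|)(\cos a\alpha+q\sin a\alpha),\qquad B^-(z)=b(|z|)(\cos a\alpha-p\sin a\alpha).$$
These barriers have the following properties.

- $B^-\le b\le B^+\le Cb$, and $B^-=B^+=b$ on the imaginary axis.
- $B^+$ is harmonic in each half-plane $\pm\Re z>0$, where it equals $\Re\{K(\pm z)^a+K'(\pm z)^{-a}\}/\cos(\pi a/2)$.
- $B^-$ is harmonic in each open quadrant and decreases in $\alpha$. On the real axis it equals $b\sin\{\pi(a_*-a)/2\}/\sin(\pi a_*/2)$.

In particular, $B^-\le0$ on the real axis if $a>a_*$, and $B^-\ge cb/\ell$ everywhere if $a<a_*$.

**Lemma A.2.** *Let $z_*=\pm i\rho$, where $\rho\ge\rho_0$ and $N^{1/4}\le b(\rho)/\rho\le N^2$. Let $S\in\mathbb R$. All functions and hypotheses below refer to the disc $|z-z_*|\le\rho/4$, and $N$ is large.*

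*(i) Let $a=a_*+1/\ell$. Let $\xi=(\xi_1,\dots,\xi_D)^T$ be holomorphic, and define $\eta_k=\xi_k-E^{k-1}\xi_1$. Suppose that*
$$\log|\xi|\le S-B^+\ \ (\Re z\ge0),\qquad \log|\xi|\le S-B^-\ \ (\Re z\le0),\qquad \log|\eta|\le S-B^+\ \ (\Re z\le-1).$$
*Then $\log|\xi(z_*)|\le S-b(\rho)-c\,b(\rho)/\ell^2$.*

*(ii) Let $a=a_*-1/\ell$. Let $A=(A_1,\dots,A_D)$ be holomorphic. Suppose that $\log|A|\le S+B^+$, and that $\log|A\mathbf e|\le S+B^-$ when $\Re z\le0$. Then $\log|A(z_*)|\le S+b(\rho)-c\,b(\rho)/\ell^2$.*

*Proof.* Write $b=b(\rho)$, $s=ab/\rho$ and $x=\Re z$. On the circle $|z-z_*|=\delta\rho$, with $\delta\le1/4$, Taylor expansion gives
$$B^+=\Lambda+sq|x|+O(\delta^2b),\qquad B^-=\Lambda-sp|x|+O(\delta^2b),$$
where $\Lambda=b+b'(\rho)(|\Im z|-\rho)$. The mean of $\Lambda$ over the circle is $b$. The positive and negative parts of $x$ each have mean $\delta\rho/\pi$.

Apply Lemma A.1 with $d=\lceil s(p+q)/D\rceil$. Then $d+\log\Gamma_d\le Cb\ell/\rho\le Cb/\ell^3$. We write $r$ for any term bounded by $C(\delta^2+\ell^{-3})b$.

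(i) The function $V=\log|P(e^z)\xi(z)|$ is subharmonic. On the part of the circle where $x\ge0$,
$$V\le S-\Lambda+(d-sq)|x|+r.$$
Since $\xi=(\xi_1/E)\mathbf e+\eta$, for $x\le0$ we have $|P\xi|\le C\Gamma_d(e^{-Dd|x|}|\xi|+|\eta|)$. As $Dd\ge s(p+q)$, it follows for $x\le-1$ that
$$V\le S-\Lambda-sq|x|+r.$$
This also holds for $-1<x<0$, because there $|P\xi|\le C\Gamma_d|\xi|$ and $s(p+q)|x|\le Dd$. Averaging over the circle and using (A.1),
$$V(z_*)\le S-b+(d-2sq)\delta\rho/\pi+r\le S-b-c\delta b/\ell+r.$$
Take $\delta=c_1/\ell$ with $c_1$ small. The result follows because $|e^{z_*}|=1$, so that $|\xi(z_*)|\le C\Gamma_de^{V(z_*)}$.

(ii) The function $V=\log|A(z)P(e^z)^{-1}|$ is subharmonic. By Lemma A.1 and $Dd-sp\le sq+D$,
$$V\le S+\Lambda+(sq-d)|x|+r\quad(x\ge0),\qquad V\le S+\Lambda+(sq+D)|x|+r\quad(x\le0).$$
By (A.1), $2sq-d+D\le-cs/\ell$. Average and choose $\delta$ as before, and use $|A(z_*)|\le C\Gamma_de^{V(z_*)}$. ∎

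#### A.4 A growth bound

**Lemma A.3.** *Let $A=(A_1,\dots,A_D)$ be entire. Suppose that $\log|A|\le C_0N$ for $|z|\le R$, and that*
$$\log|A\mathbf e|\le C_0N(|z|/R)^{1/2}\qquad\text{for }z\in[-R,-\rho_0].$$
*Then $\log|A|\le C\ell^5N^{\kappa_J}$ for $|z|\le2\rho_0$, when $N$ is large.*

*Proof.* Let $M\le C_0N$ be the maximum of $\log^+|A|$ on $|z|\le2\rho_0$. Take $a=a_*-1/\ell<1/2$ and
$$b(\rho)=C_1\ell\{N(\rho/R)^a+M(\rho_0/\rho)^a\}.$$
Call $\rho_0\le|z|\le2\rho_0$ and $R/2\le|z|\le R$ the collars. Since $B^-\ge cb/\ell$, we can choose $C_1$ so that $\log|A|\le B^-$ on the collars, and $\log|A\mathbf e|\le B^-$ on their left halves and on $[-R,-\rho_0]$.

Let $S\ge0$ be the smallest number such that $\log|A|$ and $\log|A\mathbf e|$ are both at most $S+b$ on the imaginary axis within the annulus. The maximum principle gives $\log|A|\le S+B^+$ in the left and right halves of the annulus. It also gives $\log|A\mathbf e|\le S+B^-$ in the two left quarters.

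If $S>0$, equality in its definition holds at some $z_*$ with $2\rho_0<|z_*|<R/2$. This contradicts Lemma A.2(ii), since $|A\mathbf e|\le C|A|$ at $z_*$. Thus $S=0$, and $\log|A|\le Cb$ on the annulus. The maximum principle on the disc of radius $\rho_0\ell^{2/a}$ now yields
$$M\le C\ell^3N(\rho_0/R)^a+CM/\ell.$$
Since $\rho_0^a\le\ell^2$, the lemma follows. ∎

### B. Upper bounds in Theorems 4.1 and 4.2

#### B.1 Reduction to a deterministic problem

At the true parameters, $\mathbb EQ_n(\beta,f)\le2Ju_nn^{-3/8}$. By Markov's inequality and the triangle inequality, outside an event of probability $O(n^{-1/9})$,
$$\sum_{k=0}^D\int_{-u_n}^{u_n}\big|(w_{k,\beta}f-w_{k,\widehat\beta}\widehat f)^{\rm Ft}(u)\big|\,du\le n^{-1/4}.$$
The loss is at most one, so it suffices to bound it when this inequality holds.

Take $\beta_0+\beta_1x$ as the new latent variable. By (A3), this changes all bounds only by uniform constants. The two links become $H(x)$ and $\widehat H(x)=H\{x+\theta(x)\}$, where $\theta(x)=\theta_0+\theta_1x$. The number $\varepsilon=|\theta_0|+|\theta_1|$ is of exact order $|\widehat\beta-\beta|$. Write
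$$E=1-H,\qquad \widehat E=1-\widehat H,\qquad w_k=HE^k,\qquad \mu_k=HE^kf-\widehat H\widehat E^k\widehat f.$$
With $N=\log n$ and $R$ a small multiple of $N^{1/2}$, we have
$$\int_{-R}^R|\mu_k^{\rm Ft}(u)|\,du\le Ce^{-N/4},\qquad|\mu_k^{\rm Ft}|\le2.\tag{B.1}$$
For smooth, compactly supported $g$ and any $j\ge2$, Parseval's identity gives
$$\Big|\int g\mu_k\Big|\le C\|g\|_1e^{-N/4}+C\|g^{(j)}\|_1R^{1-j},\tag{B.2}$$
where $C$ does not depend on $j$.

#### B.2 The link parameters and smooth functionals

The function $\mu_1-E\mu_0=\widehat H\widehat f(E-\widehat E)$ has the sign of $\theta$. Choose a fixed smooth $g\ge0$ of compact support, equal to one on an interval that carries at least half the mass of every admissible density. Since $\widehat f$ is bounded,
$$\int g\theta(\mu_1-E\mu_0)\ge c\int g\theta^2\widehat f\ge c\varepsilon^2.$$
By (B.2), the left side is at most $\varepsilon$ times a negligible quantity. So $\varepsilon$ is negligible. By Section 3.1, it remains to bound $\widehat F(y)-F(y)$ uniformly for $y$ in a compact set, where $\widehat F$ is the distribution function of $\widehat f$.

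Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Choose it so that the moments of $\chi'$ of orders $1,\dots,m$ vanish and $\|\chi^{(j)}\|_\infty\le(Cj^2)^j$ for $j\ge1$. For instance, $\chi'$ can be a suitable polynomial times $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. For $h\le1$, put $\chi_h(x)=\chi\{(x-y)/h\}$. Taylor expansion gives
$$\widehat F(y)-F(y)=\int\chi_h(f-\widehat f)+O(h^{m+1}).$$

If $g$ is bounded and $w_k\ge c$ on its support, then the moment bound in (A4) gives
$$\int g(f-\widehat f)=\int(g/w_k)\mu_k+O(\varepsilon).\tag{B.3}$$
It follows that $\int\chi_1(f-\widehat f)$ is negligible. Indeed, for any fixed $j$, cutting $\chi_1$ off smoothly at $x=N^j$ costs $O(N^{-j})$. We can then use (B.3) with $k=0$, and (B.2) with a derivative of sufficiently high order.

Applying (B.3) with $k=1$ to $\chi_h-\chi_1$, we obtain, up to a negligible term,
$$\widehat F(y)-F(y)=\int g_h(x)e^{-x^2}\mu_1(x)\,dx+O(h^{m+1}),\qquad g_h=\frac{(\chi_h-\chi_1)e^{x^2}}{w_1}.\tag{B.4}$$
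The function $g_h$ is supported in $[y-1,y+1]$. Since $w_1$ is positive and real analytic,
$$\|g_h^{(j)}\|_\infty\le(Cj^2/h)^j\qquad(j\ge1),\tag{B.5}$$
and the same bound holds for $g_he^{-x^2}$.

Take $h=\ell^3/R$ and $j=\lceil\ell\rceil$ in (B.2). The integral in (B.4) is then negligible. This proves the upper bound in Theorem 4.2(a).

For the rest of Section B the link is (2.2), so that $E$ is the function in Section A. We show that $h$ can be taken much smaller.

#### B.3 Cauchy transforms

Let $0\le\zeta\le1$ be a smooth cutoff with bounded derivative, supported in $[-R/4,\ell^2+1]$ and equal to one on $[-R/4+1,\ell^2]$. For $k=1,\dots,D$, define
$$\nu_k(x)=\zeta(x)e^{-x^2}\mu_k(x),\qquad \xi_k(z)=\int\frac{\nu_k(x)}{x-z}\,dx.$$
The $\nu_k$ have bounded Lipschitz constants and bounded $L_1$ norms. Hence $|\xi|\le C$, and $\xi$ extends continuously to the real axis from either side. By the Plemelj formula, the jump of $\xi_k$ is $2\pi i\nu_k$.

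We claim that
$$|\xi(z)|\le e^{-cN}\qquad(R/2\le|z|\le R).\tag{B.6}$$
First let $|\Im z|\ge R$. Removing $\zeta$ changes $\xi_k(z)$ by at most $e^{-cN}$. On the left this is due to the factor $e^{-x^2}$. On the right it holds because $k\ge1$ and $E,\widehat E\le e^{-N}$ for $x\ge\ell^2$.

The Fourier transform of $x\mapsto e^{-x^2}/(x-z)$ is bounded. Shifting the contour by $R/2$ shows that it is also at most $C\exp(R^2/4-R|u|/2)$. Thus (B.1) gives $|\xi(z)|\le e^{-cN}$ for $|\Im z|\ge R$.

Now apply the two-constants theorem in $\{|z|>R/3,\ |\Im z|<R\}$. By scale invariance, the two horizontal lines have harmonic measure at least $c$ at the points in (B.6). This proves the claim.

#### B.4 Propagating the bound inward

Take $a=a_*+1/\ell$ and $b(\rho)=K\rho^a$, where $K=c_2NR^{-a}$. By (B.6), if $c_2$ is small then $\log|\xi|+B^+\le0$ for $R/2\le|z|\le R$. Put $S_0=C_1K\rho_0^a$, with $C_1$ so large that $\log|\xi|+B^+\le S_0$ for $\rho_0\le|z|\le2\rho_0$.

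Let $S\ge S_0$ be the smallest number such that $\log|\xi|+b\le S$ on the imaginary axis within the annulus. The function $\xi$ is holomorphic in the right half of the annulus. On the negative axis, $\xi$ is bounded and $B^-\le0$. The maximum principle, applied in the right half and in the two left quarters, gives
$$\log|\xi|\le S-B^+\quad(\Re z\ge0),\qquad\log|\xi|\le S-B^-\quad(\Re z\le0).\tag{B.7}$$

Next we bound $\eta_k=\xi_k-E^{k-1}\xi_1$ in the left half $\mathcal D$ of the annulus. Its jump across the real axis is $2\pi i$ times
$$\nu_k-E^{k-1}\nu_1=\zeta e^{-x^2}\widehat H\widehat E\widehat f\,(E^{k-1}-\widehat E^{k-1}).$$
This vanishes if $\widehat\beta=\beta$. In general its product with $\theta$ is nonnegative, because $\widehat f\ge0$, and this is enough.

Let $\bar\theta=\theta/\varepsilon$, or $\bar\theta=1$ if $\varepsilon=0$. Define
$$Y(z)=\bar\theta(z)\,\eta_k(z)\exp\{K(-z)^a/\cos(\pi a/2)\}.$$
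The exponential has modulus $e^{B^+}$ and is positive on the negative axis. So $|Y|\le CRe^S$ on $\partial\mathcal D$, and the jump of $Y$ on $[-R,-\rho_0]$ is $2\pi i\tau$ for a function $\tau\ge0$. Cauchy's theorem and Cauchy's formula, applied to the two quarters of $\mathcal D$, give
$$\int\tau(x)\,dx=-\frac1{2\pi i}\oint_{\partial\mathcal D}Y(s)\,ds,\qquad Y(z)=\frac1{2\pi i}\oint_{\partial\mathcal D}\frac{Y(s)}{s-z}\,ds+\int\frac{\tau(x)}{x-z}\,dx.$$
The first identity bounds $\|\tau\|_1$. The second then gives $|Y(z)|\le CR^2e^S$ at points $z\in\mathcal D$ whose distance from $\partial\mathcal D\cup\mathbb R$ is at least one. At such points $|\bar\theta(z)|\ge c/R$, and so
$$\log|\eta|\le S+C\ell-B^+.\tag{B.8}$$

If $S>S_0$, equality in the definition of $S$ holds at some $z_*$ with $2\rho_0<|z_*|<R/2$. By (B.7) and (B.8), Lemma A.2(i) applies with $S+C\ell$ in place of $S$. It yields $S\le S+C\ell-c\,b(|z_*|)/\ell^2$, which is false for large $N$. Hence $S=S_0$.

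By (B.7), for a large constant $C_2$ we have $\log|\xi|\le-K$ on the right half of the circle $|z|=C_2\rho_0$. Apply (H1) in the upper and lower half-discs. For $|x-y|\le1$ and $0<|v|\le1$, we find
$$|\xi(x+iv)|\le Ce^{-\Omega|v|},\qquad\Omega=cN^{\kappa_J}/\ell^4.\tag{B.9}$$

#### B.5 Proof of Theorem 4.1(a)

Take $h=\ell^3/\Omega$ and $j=\lceil\ell\rceil$. For $v\neq0$, put
$$I(v)=\int\sum_{k<j}\frac{(iv)^k}{k!}\,g_h^{(k)}(x)\,\xi_1(x+iv)\,dx.$$
The integral in (B.4) equals $\{I(0+)-I(0-)\}/(2\pi i)$. Differentiating and integrating by parts gives
$$I'(v)=-i\,\frac{(iv)^{j-1}}{(j-1)!}\int g_h^{(j)}(x)\,\xi_1(x+iv)\,dx.$$
Integrate from $0$ to $\pm1$ and use (B.5) and (B.9). This yields
$$|I(0\pm)|\le C(Cj^2/h)^j(e^{-\Omega}+\Omega^{-j})\le C(C/\ell)^{j},$$
which is negligible. By (B.4),
$$|\widehat F(y)-F(y)|\le Ch^{m+1}\le C(\ell^7N^{-\kappa_J})^{m+1},$$
uniformly over the parameters and over $y$ in a compact set. ∎

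### C. Lower bounds in Theorems 4.1 and 4.2

#### C.1 Duality

Fix $\beta$ and $t$, and rescale the latent variable so that $H_\beta=H$. We keep the symbols $f_0$ and $\sigma$ on the new scale. Put
$$y=x_\beta(t),\qquad w_k=H(1-H)^k,\qquad N=4\log n,\qquad R=\sigma\{N/(4J)\}^{1/2}.$$

Let $\mathcal V$ be the set of functions $\psi$ supported in $[-2R,2R]$ that satisfy $\int\psi=0$ and $|\psi^{(j)}|\le c_0f_0$ almost everywhere for $0\le j\le m$. Choose $c_0\le1/2$ so small that every $f_0+\psi$ is an admissible density. The set $\mathcal V$ is symmetric, convex and compact in the uniform norm.

For real polynomials $\mathbf A=(A_0,\dots,A_D)$, put
$$G=\sum_{k=0}^DA_kw_k,\qquad\|\mathbf A\|=\max_{|z|\le2R}|\mathbf A(z)|,\qquad \mathcal L(\psi,\mathbf A)=\int_{-\infty}^y\psi+\int G\psi+e^{-N}\|\mathbf A\|.$$
The function $\mathcal L$ is continuous and affine in $\psi$, and continuous and convex in $\mathbf A$. By the minimax theorem (Sion, 1958),
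$$\Delta:=\inf_{\mathbf A}\max_{\psi\in\mathcal V}\mathcal L=\max_{\psi\in\mathcal V}\inf_{\mathbf A}\mathcal L.$$
By homogeneity in $\mathbf A$, a maximiser $\psi$ on the right satisfies
$$\int_{-\infty}^y\psi=\Delta,\qquad\Big|\int G\psi\Big|\le e^{-N}\|\mathbf A\|\quad\text{for all }\mathbf A.\tag{C.1}$$
Taylor approximation extends the inequality to entire functions that are real on $\mathbb R$.

Compare the laws of one individual's recalls under $f_0$ and $f_0+\psi$. Fix a pattern with $j\ge1$ positive days. The deviations of the transformed recalls from their mean are independent of that mean and of $X_i$. So this pattern contributes
$$\int\Big|\int H^j(x)\{1-H(x)\}^{J-j}\varphi_j(v-x)\psi(x)\,dx\Big|\,dv\tag{C.2}$$
to the $L_1$ distance, where $\varphi_j$ is the $N(0,\sigma^2/j)$ density. The function $H^j(1-H)^{J-j}$ is a fixed linear combination of $w_0,\dots,w_D$. By (C.1), the quantity (C.2) is at most
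$$Ce^{-N}\int\max_{|z|\le2R}|\varphi_j(v-z)|\,dv\le CRe^{-N+2JR^2/\sigma^2}=CRn^{-2}.$$
Both laws have mass one, so the all-zero pattern contributes no more than the other patterns together.

The total variation distance between the two samples therefore tends to zero. The two values of $F_T(t)$ differ by $\Delta$. By Le Cam's two-point inequality, the minimax risk is at least $\Delta/4$ for large $n$.

It remains to bound $\Delta$ from below. We need only consider $\mathbf A$ with $\max_\psi\mathcal L\le1$. Any such $\mathbf A$ satisfies
$$\|\mathbf A\|\le e^N,\qquad\Big|\int G\psi\Big|\le2\quad\text{for all }\psi\in\mathcal V.\tag{C.3}$$

#### C.2 A bound on the real axis

Put $\gamma=G(0)$ and $\bar\gamma=\max(1,|\gamma|)$. For every link in Theorems 4.1 and 4.2, we show that
$$|G(x)-\gamma|\le N^Ce^{Cx^2}\qquad(|x|\le R).\tag{C.4}$$

Fix $|x|\le R$ and let $I_x=[x-1/4,x+1/4]$. Each link is bounded and holomorphic on $|\Im z|\le3/2$, so $|G'|\le Ce^N$ on $|z-x|\le1$. Hence the Taylor polynomial $\Pi$ of $G'$ at $x$, of degree $\lceil N\rceil$, differs from $G'$ by at most $C$ on $I_x$.

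Let $M_x=\max_{I_x}|\Pi|$ and $g(s)=\Pi(s)\{1/16-(s-x)^2\}_+^{m+2}$. Markov's inequality for derivatives of polynomials gives
$$\|g\|_{C^{m+1}}\le N^CM_x,\qquad\int\Pi g\ge N^{-C}M_x^2.$$
The second bound holds because $|\Pi|\ge M_x/2$ on a subinterval of length $c/N^2$.

The function $g'$, divided by $Ce^{Cx^2}\|g\|_{C^{m+1}}$, belongs to $\mathcal V$. By (C.3), $|\int G'g|\le N^Ce^{Cx^2}M_x$. Comparing with the lower bound for $\int\Pi g$ gives $M_x\le N^Ce^{Cx^2}$. Integrating $G'$ proves (C.4).

#### C.3 A bound near the target point

We now prove that
$$\log|G(z)-\gamma|\le CM\qquad(|z-y|\le1),\tag{C.5}$$
where $M=\ell^5N^{\kappa_J}$ in the setting of Theorem 4.1, and $M=N^{1/2}$ in the settings of Theorem 4.2.

*The link (2.2) with $J\ge2$.* Here $G=H(A_0+A\mathbf e)$, where $A=(A_1,\dots,A_D)$. On $[\ell,R]$ we have $E\le e^{-N}$, so (C.3) and (C.4) give $|A_0(x)|\le\bar\gamma N^Ce^{Cx^2}$. Apply (H2) to $A_0(z)e^{-Cz^2}/(\bar\gamma N^C)$ in the disc with centre $\ell$ and radius $R-\ell$, and use (C.3) outside that disc. This gives
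$$\log(|A_0(z)|/\bar\gamma)\le CN\{(|z|+\ell)/R\}^{1/2}\qquad(|z|\le R).\tag{C.6}$$

On the negative axis, $A\mathbf e=G/H-A_0$ and $1/H(x)\le Ce^{|x|}$. By (C.3), (C.4) and (C.6), Lemma A.3 applies to $A/\bar\gamma$. Together with (C.6) and $\kappa_J\ge3/4$, it shows that on any fixed disc
$$\log|G-\gamma|\le\log\bar\gamma+CM.\tag{C.7}$$

To remove $\bar\gamma$, note that $H$, and hence $G$, vanishes at $z_0=\log(2\pi)+i\pi/2$. Apply the two-constants theorem to $\log|G-\gamma|$ in a fixed upper half-disc containing $z_0$. Use (C.4) on the diameter and (C.7) on the arc. For a constant $\omega<1$, this gives
$$\log|\gamma|\le\omega(\log\bar\gamma+CM)+C\ell.$$
Hence $\log\bar\gamma\le CM$, and (C.5) follows.

*The link (2.2) with $J=1$.* Now $G=HA_0$, so $|A_0(x)|\le\bar\gamma N^Ce^{Cx^2}$ on all of $[-R,R]$. Apply (H1) to $A_0(z)e^{-Cz^2}/(\bar\gamma N^C)$ in the two half-discs of radius $R$. This gives (C.7) with $M=N^{1/2}$, and $\bar\gamma$ is removed as before.

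*The logit link, the probit link and $H\equiv1$.* Put $Q(z)=(1+e^z)^J$ in the first case and $Q=1$ otherwise. For a suitable $C$, the entire function $Q(G-\gamma)e^{-Cz^2}N^{-C}$ has modulus at most one on $[-R,R]$. Its modulus is $e^{O(N)}$ on $|z|\le R$. By (H1), (C.5) holds with $M=N^{1/2}$.

#### C.4 Completion of the proofs

By (C.4), (C.5) and (H1), we have $|G-\gamma|\le N^C$ on $|z-y|\le1/M$. Let $k=\lceil\ell\rceil$ and $h=1/(M\ell^2)$. Fix a smooth function $g_0$ supported in $(-1/2,1/2)$ with $g_0(0)=1$, and define
$$\Psi(x)=c\,h^{m+1}\binom{2k}{k}^{-1}\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\,g_0\Big(\frac{x-y}h-j\Big).$$
The summands have disjoint supports, so $\Psi'\in\mathcal V$ when $c$ is small.

As $\Psi$ is a finite difference of order $2k$, its derivative is orthogonal to all polynomials of degree below $2k$. It is supported within $2/(M\ell)$ of $y$. Cauchy's estimate for the Taylor remainder of $G$ gives
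$$\Big|\int G\Psi'\Big|\le N^C(2/\ell)^{2k},$$
which is negligible. On the other hand, $\int_{-\infty}^y\Psi'=c\,h^{m+1}$. Therefore $\mathcal L(\Psi',\mathbf A)\ge c\,h^{m+1}/2$ for every $\mathbf A$ satisfying (C.3), and
$$\Delta\ge c\,(M\ell^2)^{-(m+1)}.$$
With the values of $M$ from Section C.3, this proves Theorem 4.1(b) and all the lower bounds in Theorem 4.2. ∎

### D. Proof of Proposition 4.4

This is a standard moment matching argument. Rescale as in Section C.1, and let $k=\lceil C_1\log n/\log\log n\rceil$. Divide $[x_\beta(t_1),x_\beta(t_2)]$ into $Jk+1$ equal intervals, with length $h$ and midpoints $y_i$. Put
$$\Psi(x)=c\,h^{m+1}\sum_ic_i\,g_0\{(x-y_i)/h\},\qquad\psi=\Psi'.$$
Choose the $c_i$, with $\max_i|c_i|=1$, to solve the $Jk$ homogeneous equations
$$\int x^rw_l(x)\psi(x)\,dx=0\qquad(0\le r<k,\ 0\le l\le D).$$
For small $c$, the density $f_0+\psi$ is admissible. Its usual intake distribution differs from that of $f_0$ by at least $c\,h^{m+1}$ somewhere in $[t_1,t_2]$.

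Expand $\varphi_j(v-x)$ in powers of $x$ in (C.2). The terms of degree below $k$ contribute nothing. Since $\|\varphi_j^{(k)}\|_1\le C^k(k!)^{1/2}$, the remainder contributes at most $C^k(k!)^{-1/2}$. This is at most $n^{-2}$ when $C_1$ is large. As $h\ge c/k$, Le Cam's inequality completes the proof. ∎
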